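# Signs of Exchange Integrals over the Unitary Group

Claude

*Autonomous unpublished manuscript*

**Abstract**

A monomial in the elements of a unitary matrix and their conjugates is supported on a directed bipartite graph. We determine the graphs on which the Haar integral of every balanced monomial has a sign independent of the dimension $n$. They are the noneven digraphs, known from Pólya's problem of turning a permanent into a determinant. On such a graph no balanced integral vanishes, and its sign is a product of signs attached to the lines. This holds in every degree and for every $n$ large enough to accommodate the indices. On any other graph, at each such $n$, infinitely many integrals have the sign opposite to their sign at large $n$. A corresponding classification is obtained for the orthogonal group. We also construct unitary integrals which still have the opposite sign when $n$ is exponentially large in the degree.

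## I. INTRODUCTION

The Haar average
$$
\int (dU)\ \prod_{i,j}(U^*_{ij})^{A_{ij}}\,U_{ij}^{B_{ij}}
$$
over $U(n)$ is a basic quantity of lattice gauge theory and of random matrix theory. It vanishes unless the monomial is *balanced*, meaning that $A$ and $B$ have the same row sums and the same column sums. Aubert and Lam [1] represented the balanced integrals by diagrams and computed several families from invariance and unitarity. The direct integrals, with $A=B$, are positive. For the others, the exchange integrals, they remarked that no sign is guaranteed. Yet each exchange integral evaluated in [1] keeps one sign for all $n$. We ask which sets of lines force this to happen, whatever multiplicities the lines carry.

The sign for $n\to\infty$ follows from the Weingarten formula [2]. At finite $n$, the sign of the Weingarten function itself is known when $n$ is at least the degree [3,4]. This covers the diagrams made of disjoint cycles, but a general diagram is a sum of such terms with both signs. There are also explicit formulas for two-row integrals [5,6], and recursions for general ones [7]. For the orthogonal group, Banica [8] asked whether an integral allowed by symmetry can vanish, and what its sign is. He studied these questions for $n\to\infty$.

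In this paper we show that the sign is guaranteed exactly when the lines form a *noneven* digraph. These graphs were characterized by Seymour and Thomassen [9], and they can be recognized in polynomial time [10]. No relation between $n$ and the degree is assumed.

Sufficiency comes from expanding the generating function in elementary symmetric functions. Such expansions, and the differential equations behind them, go back to James, to Muirhead, and to work on the one-link integral [11]. What we need from them is that all coefficients are positive. For necessity we compare the growth of the generating function in different directions. The signs we attach to cycles, and the comparison of eigenvalue sums through characteristic polynomials, are borrowed from the flux problem of Lieb and Loss [12].

The orthogonal group is easier, because only real sources are needed. It is treated in Sec. II, where the common tools are set up. The unitary theorem is proved in Secs. III A and III B, and examples follow in Secs. III C and III D. The last example uses the group-theoretical formula, and its proof is given in Appendix A.

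## II. SIGNS OVER THE ORTHOGONAL GROUP

A *pattern* $G$ is a finite bipartite graph whose left dots are row indices and whose right dots are column indices. Let $n_0$ be the larger of the two numbers of dots. We always take $n\ge n_0$.

A *diagram* $D$ on $G$ assigns a non-negative integer multiplicity $D_{ij}$ to each line, with an even total at each dot. Its *degree* $p$ is half the sum of the multiplicities. We write $X^D=\prod X_{ij}^{D_{ij}}$ and $D!=\prod D_{ij}!$, and set $\langle D\rangle_n=\int(dO)\,O^D$. Monomials with an odd total at some dot integrate to zero. Hence, for a real $n\times n$ matrix $X$,
$$
Z(X)\equiv\int(dO)\,e^{{\rm Tr}\,XO^T}=\sum_D\langle D\rangle_n\frac{X^D}{D!}.\tag{1}
$$

A *cycle* $C$ is a closed path visiting no dot twice. Its degree is denoted by $\kappa(C)$, and a doubled line counts as a cycle of degree 1. A *decomposition* of $D$ is a multiset $\mathcal C$ of cycles whose sum is $D$. Every diagram has at least one.

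### A. A recursion without subtractions

#### 1. invariance

The function $Z$ is unchanged by $X\to V_1XV_2$ with orthogonal $V_1,V_2$. On diagonal matrices it is symmetric, and even in each element. By the singular value decomposition, each homogeneous part of $Z$ is therefore a polynomial in the elementary symmetric functions $e_1,\dots,e_n$ of the eigenvalues $x_1,\dots,x_n$ of $M=XX^T/2$. We write
$$
Z=\Phi(e_1,\dots,e_n)=\sum_\mu f(\mu)\prod_{k}\frac{e_k^{m_k(\mu)}}{m_k(\mu)!},\qquad f(\emptyset)=1.\tag{2}
$$
Here $\mu$ runs over the partitions with parts at most $n$, and $m_k(\mu)$ is the number of parts equal to $k$. As usual $e_0=1$, and $e_k=0$ for $k<0$ or $k>n$. Identities for $\Phi$ are understood degree by degree, and subscripts on $\Phi$ denote derivatives with respect to the $e_k$.

#### 2. orthogonality

Since $\sum_jO_{ij}^2=1$, we have $\sum_j\partial^2Z/\partial X_{ij}^2=Z$ for each $i$. Evaluate this at a diagonal $X$, and let $\hat e_k$ be the elementary symmetric function with $x_i$ omitted.

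The term $j=i$ is $(\partial_{x_i}+2x_i\partial_{x_i}^2)Z$. For $j\ne i$, turning on $X_{ij}$ raises the trace of the $(ij)$ block of $M$ by $X_{ij}^2/2$ and preserves its determinant. Thus $e_k$ increases by $X_{ij}^2/2$ times the $(k-1)$th symmetric function with $x_i$ and $x_j$ omitted. Summed over $j\neq i$, these symmetric functions give $(n-k)\hat e_{k-1}$. Therefore
$$
\sum_k(n-k+1)\,\hat e_{k-1}\Phi_k+\alpha\,x_i\sum_{k,l}\hat e_{k-1}\hat e_{l-1}\Phi_{kl}=\Phi,\tag{3}
$$
with $\alpha=2$. We keep $\alpha>0$ general, because the unitary group will give $\alpha=1$.

The relation $e_k=\hat e_k+x_i\hat e_{k-1}$ implies
$$
x_i\hat e_{k-1}\hat e_{l-1}-x_i\hat e_{k}\hat e_{l-2}=e_k\hat e_{l-1}-\hat e_ke_{l-1}.
$$
Add this to its copies with $(k,l)$ replaced by $(k+1,l-1)$, $(k+2,l-2)$, and so on. The result is
$$
x_i\hat e_{k-1}\hat e_{l-1}=\sum_{s\le\min(k,l)}\hat e_{s-1}e_{k+l-s}-\sum_{s>\max(k,l)}\hat e_{s-1}e_{k+l-s}.
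$$
Eq. (3) now becomes a linear relation among $\hat e_0,\dots,\hat e_{n-1}$ whose coefficients do not depend on $i$. The matrix $\hat e_{s-1}=\partial e_s/\partial x_i$ is invertible when the $x_i$ are distinct, so each coefficient vanishes:
$$
(n-s+1)\Phi_s+\alpha\sum_{k,l\ge s}e_{k+l-s}\Phi_{kl}=\delta_{s1}\Phi+\alpha\sum_{k,l<s}e_{k+l-s}\Phi_{kl},\qquad 1\le s\le n.\tag{4}
$$

#### 3. recursion relation

Given $\mu\neq\emptyset$, choose $s$ to be its *largest* part, and let $\mu'$ be $\mu$ with one such part removed. Take the coefficient in (4) of the monomial belonging to $\mu'$. In the sum on the left, $k+l-s$ must be a part of $\mu'$, which forces $k=l=s$. We obtain
$$
\big[n-s+1+\alpha\,m_s(\mu')\big]f(\mu)=\delta_{s1}f(\mu')+\alpha\sum_{\substack{1\le k,l<s\\ k+l\ge s}}m_{k+l-s}(\mu')\,f(\mu'_{kl}).\tag{5}
$$
Here $m_0\equiv1$. The partition $\mu'_{kl}$ is obtained from $\mu'$ by removing a part $k+l-s$, if that number is positive, and inserting the parts $k$ and $l$.

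For $s=1$ the size of the partition decreases. For $s>1$ the size is preserved, and the partitions on the right are lexicographically smaller than $\mu$. So (5) determines $f$. No coefficient in it is negative. The terms with $k+l=s$ are always present for $s>1$; they have one more part than $\mu$, while the others have equally many. Induction gives two facts.

1. $f(\mu)$ is a nonempty sum, with positive coefficients, of products of factors $1/(n-\mu_1+1+b)$, where $b\ge0$ and $\mu_1$ is the largest part. It is thus positive and completely monotone for real $n>\mu_1-1$.
2. If $\mu$ has size $p$ and $\ell$ parts, then $n^{2p-\ell}f(\mu)$ tends to a positive constant as $n\to\infty$.

### B. The cycle formula

Regard $X_{ij}$ as the weight of a line directed from the left dot $i$ to the right dot $j$, and $Y_{ji}$ as the weight of the opposite line. Let $W^C$ be the product of the weights along a directed cycle $C$. Expanding a determinant over permutations gives
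$$
\det(1+tXY)=\det\begin{pmatrix}1&-tX\\ Y&1\end{pmatrix}=\sum_{\mathcal F}\ \prod_{C\in\mathcal F}(-1)^{\kappa(C)-1}\,t^{\kappa(C)}\,W^C,\tag{6}
$$
where $\mathcal F$ runs over the families of directed cycles no two of which share a dot. In this section $Y=X^T$, so each undirected cycle of degree greater than 1 occurs with its two orientations.

Substitute (6) into (2), compare with (1), and collect the terms which use the same multiset of cycles. This gives
$$
\langle D\rangle_n=\sum_{\mathcal C}(-1)^{p-|\mathcal C|}A_n(\mathcal C),\tag{7}
$$
summed over the decompositions of $D$. The weight $A_n(\mathcal C)$ is a combination of numbers $f(\mu)$ with positive coefficients independent of $n$. These $\mu$ arise by grouping $\mathcal C$ into families of disjoint cycles, each family giving one part equal to its total degree. No part exceeds $n_0$, and the grouping into single cycles always occurs.

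By the two facts above, $A_n(\mathcal C)$ is positive and completely monotone for $n>n_0-1$, and it is of exact order $n^{|\mathcal C|-2p}$. If $c(D)$ is the largest number of cycles in a decomposition, the sign of $\langle D\rangle_n$ for large $n$ is therefore
$$
\sigma(D)=(-1)^{p-c(D)}.\tag{8}
$$
We say that $D$ is *reversed at $n$* if $\sigma(D)\langle D\rangle_n<0$. A diagram whose decompositions all have the same parity is never reversed, and its integral never vanishes.

**example**

For $a,b\ge1$, the monomial $O_{11}O_{12}O_{21}O_{22}O_{13}^{2a}O_{23}^{2b}$ has two decompositions, with one square or with two. In either case any two of its cycles meet. Its integral is
$$
\frac{(2a)!\,(2b)!}{2^{a+b}\,a!\,b!}\Big[-\tfrac12f(2,1^{a+b})+ab\,f(2,2,1^{a+b-2})\Big],
$$
which by (5) equals
$$
\frac{(2a-1)!!\,(2b-1)!!\ (4ab-n-1)}{(n^2-1)\ n(n+2)\cdots(n+2a+2b+2)}.\tag{9}
$$
It vanishes at $n=4ab-1$ and is reversed below that value.

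### C. The sign theorem

An *even theta* consists of two dots joined by three internally disjoint paths, each with an even number of lines. The pattern of (9) is the smallest one.

**Theorem 1.** *For a pattern $G$, the following statements about $O(n)$ integrals are equivalent.*

*(a) $G$ contains no even theta.*

*(b) The lines can be given signs $\epsilon_{ij}=\pm1$ such that $\epsilon^D\langle D\rangle_n>0$ for every diagram $D$ on $G$ and every $n\ge n_0$.*

*(c) For at least one $n\ge n_0$, only finitely many diagrams on $G$ are reversed.*

#### 1. patterns without an even theta

We use the bipartite case of a theorem of Fischer and Little [13]. A bipartite graph has no even theta if and only if its lines can be oriented so that, along every cycle of length at least 4, an odd number point in the direction of travel. Give the sign $+1$ to the lines oriented from left to right, and $-1$ to the others. The condition then reads
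$$
\epsilon^C=(-1)^{\kappa(C)-1}\quad\text{for every cycle }C,\tag{10}
$$
which also holds for doubled lines. Every term of (7) now has the sign $\epsilon^D$. Hence (a) implies (b). Clearly (b) implies (c).

#### 2. growth rates

For $E(t)=\prod_{j=1}^n(1+tx_j)$ with complex $x_j$, put $h(E)=\sum_j{\rm Re}\sqrt{x_j}$, taking the roots with non-negative real part. We shall use
$$
\sqrt x=\frac1{2\pi}\int_0^\infty\log(1+tx)\,\frac{dt}{t^{3/2}},\qquad h(E)=\frac1{2\pi}\int_0^\infty\log|E(t)|\,\frac{dt}{t^{3/2}}.\tag{11}
$$
The first formula follows from an integration by parts for $x>0$, and holds off the negative axis by analytic continuation. Its real part extends to that axis by continuity, which gives the second formula.

The integrand of (1) is positive, and the maximum of ${\rm Tr}\,XO^T$ is the sum of the singular values of $X$. Consequently
$$
\lim_{R\to\infty}R^{-1}\log Z(RX)=h(E),\qquad E(t)=\det(1+tXX^T).\tag{12}
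$$

#### 3. patterns with an even theta

Suppose (a) fails, and fix any $n\ge n_0$. Take an even theta with path lengths $2k_1,2k_2,2k_3$, where $k_3$ is the smallest. Let $C_{ij}$ be the cycle formed by paths $i$ and $j$.

In a diagram on the theta, the lines of odd multiplicity form either the empty set or one $C_{ij}$. In the second case we say that the diagram is of class $ij$. It is then the sum of $C_{ij}$ and doubled lines. This decomposition minimizes $p-|\mathcal C|=\sum_C(\kappa(C)-1)$, since any decomposition contains $C_{ij}$ or both of the other long cycles. Thus $\sigma(D)=(-1)^{k_i+k_j-1}$ throughout the class.

Let $X$ be supported on the theta. Give modulus $\delta$ to the first line of path 1 and the first line of path 2, and modulus 1 to the other lines. Define $\eta_{ij}=(-1)^{k_i+k_j-1}\,{\rm sgn}\,X^{C_{ij}}$. Then $\eta_{12}\eta_{13}\eta_{23}=-1$, and all four triples $\eta$ with this product are obtained by changing signs in $X$. Call the resulting matrices $X_\eta$. Averaging (1) over them isolates one class:
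$$
\frac14\sum_\eta\eta_{12}\,Z(RX_\eta)=\sum_{D\ {\rm of\ class}\ 12}\sigma(D)\langle D\rangle_n\,\frac{R^{2p}\,|X^D|}{D!}.\tag{13}
$$

By (6),
$$
\det(1+tX_\eta X_\eta^T)=E_0(t)+2\sum_{i<j}\eta_{ij}T_{ij}(t),
$$
where $E_0$ and $T_{ij}$ do not depend on $\eta$. The polynomial $T_{ij}$ counts $C_{ij}$ together with disjoint doubled lines in the interior of the remaining path. It contains exactly the powers of $t$ from $k_i+k_j$ to $k_1+k_2+k_3-1$. Its coefficients are fixed positive numbers times $\delta^2$ for $T_{12}$, and times $\delta$ for the other two. Since $k_3$ is the smallest, a small $\delta$ makes $T_{12}<T_{13}$ and $T_{12}<T_{23}$ for all $t>0$.

The triple $(\eta_{12},\eta_{13},\eta_{23})=(-,+,+)$ then gives the strictly largest of the four positive determinants at every $t>0$. By (11) and (12), it dominates the left side of (13), which tends to $-\infty$ exponentially in $R$. If only finitely many diagrams were reversed, the right side would be bounded below by a polynomial in $R$. Hence (c) fails, and Theorem 1 is proved.

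## III. SIGNS OVER THE UNITARY GROUP

Following [1], we draw $U^*_{ij}$ as a solid line and $U_{ij}$ as a dotted line. We also direct the solid lines from left to right, and the dotted lines from right to left. A *pattern* $H$ is now a finite bipartite digraph, specifying which factors $U^*_{ij}$ and which factors $U_{ij}$ may occur.

A *diagram* on $H$ assigns multiplicities to the lines so that as many enter each dot as leave it. Diagrams are thus the same as balanced monomials, and $\langle D\rangle_n$ now denotes the integral over $U(n)$. All cycles are directed. The numbers $n_0$, $p$ and $\kappa(C)$ keep their meanings.

### A. The cycle formula

For independent complex $n\times n$ matrices $X$ and $Y$, let
$$
Z(X,Y)=\int(dU)\,e^{{\rm Tr}\,XU^\dagger+{\rm Tr}\,YU}=\sum_D\langle D\rangle_n\frac{W^D}{D!},\tag{14}
$$
with the line weights $W$ of (6). Invariance of the measure gives $Z(X,Y)=Z(V_1XV_2,\,V_2^{-1}YV_1^{-1})$ for unitary $V_1,V_2$. Both sides are holomorphic, so this holds for all invertible $V_1,V_2$.

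Choosing $V_2=YV_1^{-1}$, and passing to singular $Y$ by continuity, we see that $Z$ is an entire function of $M=XY$ which is invariant under conjugation. It therefore has the form (2), where the $x_j$ are now the eigenvalues of $XY$.

Unitarity gives $\sum_j\partial^2Z/\partial X_{ij}\partial Y_{ji}=Z$. At diagonal $X$ and $Y$, the term $j=i$ is $(\partial_{x_i}+x_i\partial^2_{x_i})Z$. For $j\ne i$, turning on $X_{ij}$ and $Y_{ji}$ raises the trace of the $(ij)$ block of $M$ by $X_{ij}Y_{ji}$ and preserves its determinant. We arrive at (3) with $\alpha=1$.

The recursion (5), the cycle formula (7), the properties of $A_n(\mathcal C)$, and the limiting sign (8) therefore all hold for $U(n)$. Reversed diagrams are defined as before.

### B. The sign theorem

A digraph is *noneven* if its lines can be given signs whose product along every directed cycle is $-1$. For our bipartite $H$, with adjacency matrix $A_H$, this says that the permanent of $1+A_H$ can be turned into a determinant by changing the signs of some elements. That is Pólya's problem, solved in [10].

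**Theorem 2.** *For a pattern $H$, the following statements about $U(n)$ integrals are equivalent.*

*(a) $H$ is noneven.*

*(b) The lines can be given signs $\epsilon$ such that $\epsilon^D\langle D\rangle_n>0$ for every diagram $D$ on $H$ and every $n\ge n_0$.*

*(c) For at least one $n\ge n_0$, only finitely many diagrams on $H$ are reversed.*

*(d) For at least one $n\ge n_0$, the sign of $\langle D\rangle_n$, for diagrams on $H$, depends only on the parities of the multiplicities.*

*When these hold, each rational function $\epsilon^D\langle D\rangle_n$ is completely monotone for real $n>n_0-1$.*

#### 1. noneven patterns

Take signs as in (a), and change the sign of every solid line. A cycle $C$ has $\kappa(C)$ solid lines, so the new signs obey (10). Eq. (7) becomes
$$
\epsilon^D\langle D\rangle_n=\sum_{\mathcal C}A_n(\mathcal C).
$$
This proves (b) and the complete monotonicity. Statements (c) and (d) follow at once from (b).

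It remains to show that (c) and (d) both fail when (a) does. For the rest of this subsection $H$ is not noneven, and $n\ge n_0$ is fixed and arbitrary.

#### 2. double cycles

A *$k$-double cycle* is a ring of $k\ge3$ dots in which each pair of neighbours is joined by two opposite lines. To *split* a dot is to replace it by a line $v'\to v''$, with the old incoming lines ending at $v'$ and the old outgoing lines starting at $v''$. A *weak $k$-double cycle* is obtained from a $k$-double cycle by splitting dots and subdividing lines, possibly none.

Seymour and Thomassen [9] proved that a digraph is noneven if and only if it contains no weak $k$-double cycle with $k$ odd. Let $K$ be such a subgraph of $H$.

Splitting and subdividing create no new cycles. So the cycles of $K$ are the $k$ cycles $C_1,\dots,C_k$ between neighbours, and the two cycles $L_+$ and $L_-$ going around the ring. Each of $L_\pm$ meets every other cycle. As diagrams,
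$$
C_1+\cdots+C_k=L_++L_-.\tag{15}
$$
Each $C_i$ has a line which belongs only to $C_i$ and $L_+$, and a line which belongs only to $C_i$ and $L_-$. It follows that every linear relation among the cycles is a multiple of (15).

#### 3. parity

Consider $D_1=C_1+L_-$ and $D_2=C_2+\cdots+C_k+L_+$. Neither expression contains a whole side of (15), so each diagram has just one decomposition. Since $D_1+D_2=2(L_++L_-)$, their multiplicities have the same parities, and so do their degrees. They consist of $2$ and $k$ cycles respectively. By (7), their integrals have opposite signs, and (d) fails.

#### 4. reversed diagrams

To disprove (c), we derive an inequality from it and then violate that inequality.

**the inequality**

For weights supported on $K$, put $z_C=(-1)^{\kappa(C)-1}W^C$. Since $k$ is odd, (15) gives $z_{L_+}z_{L_-}=-\prod_iz_{C_i}$. By adjusting the weights of the lines singled out after (15), we can arrange
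$$
z_{C_i}=1,\qquad z_{L_+}=\zeta,\qquad z_{L_-}=-1/\zeta
$$
for any complex $\zeta\ne0$. With $\kappa_\pm=\kappa(L_\pm)$, eq. (6) becomes
$$
E_\zeta(t)\equiv\det(1+tXY)=P(t)+\zeta\,t^{\kappa_+}-\zeta^{-1}t^{\kappa_-}.\tag{16}
$$
The polynomial $P$ is independent of $\zeta$, has non-negative coefficients, and satisfies $P(0)=1$. Write $Z_R(\zeta)=Z(RX,RY)$.

Because $k>2$, the largest decomposition of a diagram $D$ on $K$ does not contain both $L_+$ and $L_-$. Let $w(D)$ be the number of copies of $L_+$ in it, minus the number of copies of $L_-$. By (8), $\sigma(D)W^D$ is the product of the $z_C$ over this decomposition. It equals $\zeta^w$ for $w\ge0$, and $(-\zeta)^w$ for $w<0$. Therefore
$$
F_R(\zeta)\equiv\tfrac12\big[Z_R(\zeta)+Z_R(-\zeta)\big]=\sum_{w(D)\ {\rm even}}\sigma(D)\langle D\rangle_n\,\frac{R^{2p}}{D!}\,\zeta^{w(D)}.
$$
The series converges absolutely. If only finitely many diagrams are reversed, then for every $\rho>0$ there is a polynomial $\Pi$ such that
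$$
|F_R(i\rho)|\le F_R(\rho)+\Pi(R)\qquad\text{for all }R>0.\tag{17}
$$

**the choice of $\rho$**

We claim that some $\rho>0$ satisfies
$$
h(E_\rho)=h(E_{-\rho})<h(E_{i\rho}).\tag{18}
$$
The number $h(E)$ is continuous in the coefficients of $E$, and replacing $t$ by $\lambda t$ with $\lambda>0$ multiplies it by $\sqrt\lambda$. From (16),
$$
E_{\pm\rho}(\rho^{-1/\kappa_+}t)\to1\pm t^{\kappa_+}\quad(\rho\to\infty),\qquad E_{\pm\rho}(\rho^{1/\kappa_-}t)\to1\mp t^{\kappa_-}\quad(\rho\to0).
$$
Eq. (11) shows that $h(1+t^\kappa)>h(1-t^\kappa)$. Hence $h(E_\rho)-h(E_{-\rho})$ is positive for large $\rho$ and negative for small $\rho$. Choose a $\rho$ at which it vanishes.

For every $t>0$,
$$
|E_{i\rho}|^2=P^2+(\rho t^{\kappa_+}+\rho^{-1}t^{\kappa_-})^2>\big|P^2-(\rho t^{\kappa_+}-\rho^{-1}t^{\kappa_-})^2\big|=|E_\rho E_{-\rho}|.
$$
By (11), $2h(E_{i\rho})>h(E_\rho)+h(E_{-\rho})$, which proves (18).

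**the growth of the two sides**

Factor $E_\zeta(t)=\prod_j(1+t\lambda_j^2)$ with ${\rm Re}\,\lambda_j\ge0$. Since $Z$ depends only on the eigenvalues of $XY$, we may replace both $X$ and $Y$ by the diagonal matrix of the $\lambda_j$:
$$
Z_R(\zeta)=\int(dU)\,\exp\Big(2R\sum_j\lambda_j\,{\rm Re}\,U_{jj}\Big).\tag{19}
$$
Thus $|Z_R(\zeta)|\le e^{2Rh(E_\zeta)}$, and by (18),
$$
F_R(\rho)\le e^{2Rh(E_\rho)}.\tag{20}
$$

Now take $\zeta=i\rho$. For $t>0$, the value $E_{i\rho}(t)$ lies in the open first quadrant. In particular it is not zero, so no $\lambda_j^2$ is negative. The nonzero $\lambda_j$, say $\lambda_1,\dots,\lambda_r$, therefore have positive real parts.

Put $S=\sum_j\lambda_j$, so that ${\rm Re}\,S=h(E_{i\rho})$. By the first formula in (11), ${\rm Im}\,S$ is the integral, with a positive weight, of the continuous argument of $E_{i\rho}(t)$ which starts from 0 at $t=0$. This argument lies in $(0,\pi/2)$, so ${\rm Im}\,S>0$.

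Let $u_j$ be the $j$th column of $U$, and $u_j^0$ that of the unit matrix. Eq. (19) can be written as
$$
Z_R(i\rho)=e^{2RS}\int e^{-R\phi},\qquad\phi=\sum_{j=1}^r\lambda_j\,\|u_j-u^0_j\|^2.
$$
The integral is over the compact manifold of orthonormal $r$-frames, whose real dimension we call $d$. The real part of $\phi$ is positive except at the frame $(u_j^0)$. In local coordinates $y$ at that point, $\phi=q(y)+O(|y|^3)$, where $q$ is a quadratic form with positive definite real part. Rescaling $y$ by $R^{-1/2}$ and using dominated convergence, we find
$$
Z_R(i\rho)=\big(\gamma+o(1)\big)\,R^{-d/2}e^{2RS}.
$$
The constant $\gamma$ is a positive multiple of the Gaussian integral $\int e^{-q(y)}dy$, so it is not zero.

The polynomials $E_{i\rho}$ and $E_{-i\rho}$ have conjugate coefficients, and $\Phi$ is real. Hence $F_R(i\rho)={\rm Re}\,Z_R(i\rho)$. Since ${\rm Im}\,S\ne0$, there is a sequence $R\to\infty$ along which $\gamma e^{2RS}$ is real and positive. Far along this sequence,
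$$
F_R(i\rho)\ge\tfrac12|\gamma|\,R^{-d/2}e^{2Rh(E_{i\rho})}.
$$
In view of (18) and (20), this contradicts (17). So (c) fails, and Theorem 2 is proved.

### C. Two-way patterns and the X integrals

Suppose both $U^*_{ij}$ and $U_{ij}$ are allowed on each line of an undirected graph $G$. Condition (10), applied to the cycles of degree 1, forces opposite lines to carry the same sign. The remaining conditions are those of Sec. II C. Hence this two-way pattern is noneven exactly when $G$ contains no even theta.

An even theta is a subdivision of $K_{2,3}$, so all outerplanar bipartite graphs qualify. These include rings of any even length, and chains of squares.

**example 1: the X integrals**

The X integrals of [1] are the diagrams on a $2\times2$ block. Condition (10) is met by giving the sign $-1$ to the two lines of the element $(11)$, and $+1$ to the rest. Thus for $n\ge2$ no X integral vanishes. Its sign is $(-1)^{r+r'}$, where $r$ and $r'$ are the powers of $U^*_{11}$ and $U_{11}$. This agrees with the cases computed in [1].

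**example 2: a vanishing exchange integral**

The monomial $U^*_{12}U^*_{21}U_{11}U_{22}|U_{13}|^{2a}|U_{23}|^{2b}$, with $a,b\ge1$, lives on a weak 3-double cycle. Its two decompositions contribute
$$
a!\,b!\,\big[-f(2,1^{a+b})+ab\,f(2,2,1^{a+b-2})\big].
$$
Using (5) with $\alpha=1$, we get for $n\ge3$
$$
\int(dU)\ U^*_{12}U^*_{21}U_{11}U_{22}\,|U_{13}|^{2a}|U_{23}|^{2b}=\frac{a!\,b!\,(n-2)!}{(n+a+b+1)!}\cdot\frac{ab-n}{n}.\tag{21}
$$
Every $U(n)$ with $n\ge3$ therefore has balanced monomials whose integral is zero.

### D. The ladder integrals

In (21), reversal ends at a dimension at most quadratic in the degree. We shall show that in general it can last exponentially long.

Let $m\ge4$ be even. Take dots $a_0,\dots,a_{m-1}$ and $b_0,\dots,b_m$. The left dots are the $a_i$ with $i$ even and the $b_i$ with $i$ odd. The diagram $\Lambda_m$ has two *rails*,
$$
a_0\to a_1\to\cdots\to a_{m-1}\to a_0,\qquad a_0\to b_m\to b_{m-1}\to\cdots\to b_0\to a_0,
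$$
whose lines have multiplicity 1. For $1\le i\le m-1$ it also has a *rung*, made of the lines $a_i\to b_i$ and $b_i\to a_i$, each with multiplicity 8. Its degree is $p=9m-7$.

**Theorem 3.** *The $U(n)$ integral of $\Lambda_m$ is reversed at every $n$ in the range*
$$
96\,p^{7/2}\le n\le2^{(p-20)/9}.\tag{22}
$$

The range is nonempty for all large $m$. The proof is in Appendix A.

## IV. CONCLUSION

The exchange integrals on a pattern all have signs independent of $n$ exactly when the pattern is noneven. In that case the sign is read off from the parities of the multiplicities. Otherwise no parity rule holds in any dimension, and in each dimension infinitely many integrals disagree with their limiting sign. For the orthogonal group, and for two-way unitary patterns, the only obstruction to a fixed sign is the even theta.

These results classify patterns. For a single diagram, (7) gives a sufficient condition for a fixed sign, and we have not found a necessary and sufficient one. We also leave open whether reversal can persist for dimensions growing faster than exponentially in the degree.

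## APPENDIX A: GROUP-THEORETICAL ESTIMATE OF THE LADDER INTEGRALS

Regard all $2p$ lines of a diagram as distinct. A *routing* $T$ matches, at each dot, the incoming lines with the outgoing lines. It breaks the diagram into closed trails, of degrees $\kappa_1,\dots,\kappa_\ell$, which may visit a dot more than once. Put
$$
g(T)=\prod_{j=1}^\ell{\rm Cat}(\kappa_j-1),\qquad{\rm Cat}(k)=\frac1{k+1}\binom{2k}{k}.
$$
The Weingarten formula [2] is a sum over routings, which we write as
$$
\langle D\rangle_n=\sum_T(-1)^{p-\ell}\,n^{\ell-2p}\,g(T)\,\theta_T.\tag{A1}
$$
We use two estimates of Collins and Matsumoto [4, Theorem 3.2 and Lemmas 3.3, 3.4]. First, for $n>\sqrt6\,p^{7/4}$,
$$
1\le\theta_T\le(1-6p^{7/2}/n^2)^{-1}.
$$
In the range (22) this gives $1\le\theta_T\le2$. Second, joining two trails into one multiplies $g$ by at most $6p^{3/2}$.

Let us list the cycles of $\Lambda_m$. Between two consecutive rungs there is only one line in each direction. A cycle avoiding $a_0$ therefore has the form $a_i\to\cdots\to a_j\to b_j\to\cdots\to b_i\to a_i$ with $i\le j$. A cycle through $a_0$ is either a rail, or one of the end cycles
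$$
a_0\to a_1\to\cdots\to a_j\to b_j\to\cdots\to b_0\to a_0,
$$
$$
a_0\to b_m\to\cdots\to b_i\to a_i\to\cdots\to a_{m-1}\to a_0.
$$
The rails and the end cycles of the second kind use no rung line directed from $a$ to $b$. Every other cycle uses exactly one.

A decomposition has two cycles through $a_0$. These are either the two rails, or one end cycle of each kind. It accordingly has $c=8(m-1)+2$ cycles, or $c-1$.

Let $N_j$ be the sum of $g(T)$ over the routings with $c-j$ trails. A trail which visits a dot twice can be cut in two, by exchanging the successors of two incoming lines there. Hence $j\ge0$, and the routings with $j=0$ consist of the two rails and cycles of degree 1. It follows that
$$
N_0=(8!)^{m-1}\,{\rm Cat}(\tfrac m2-1)\,{\rm Cat}(\tfrac m2)\le(8!)^{m-1}\,4^{m-1}.
$$

For $N_1$, keep only the routings made of the $m$ squares between successive rungs and at the two ends, together with cycles of degree 1. They have $g=1$, and each rung allows $8^2\cdot7!=8\cdot8!$ choices. Thus
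$$
N_1\ge(8\cdot8!)^{m-1}\ge2^{m-1}N_0.\tag{A2}
$$

A routing with $j\ge2$ is not a decomposition into cycles, so one of its trails can be cut. The original routing is recovered from the new one and a pair of lines, for which there are at most $2p^2$ choices. Therefore
$$
N_j\le12\,p^{7/2}N_{j-1}\le\frac n8\,N_{j-1}\qquad(j\ge2),\tag{A3}
$$
where the lower bound in (22) has been used.

Inserting (A3) into (A1) gives
$$
\sigma(\Lambda_m)\,n^{2p-c}\,\langle\Lambda_m\rangle_n\le2N_0-\frac{N_1}n+2\sum_{j\ge2}\frac{N_j}{n^j}\le2N_0-\frac57\,\frac{N_1}{n}.
$$
The upper bound in (22) is $n\le2^{m-3}$, so (A2) gives $N_1/n\ge4N_0$. The right side is then negative, which proves Theorem 3.

## References

[1] S. Aubert and C. S. Lam, J. Math. Phys. 44 (2003) 6112, math-ph/0307012.

[2] D. Weingarten, J. Math. Phys. 19 (1978) 999; S. Samuel, J. Math. Phys. 21 (1980) 2695; B. Collins, Int. Math. Res. Not. (2003) 953; B. Collins and P. Śniady, Commun. Math. Phys. 264 (2006) 773.

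[3] J. Novak, arXiv:0811.3595; S. Matsumoto and J. Novak, arXiv:0905.1992.

[4] B. Collins and S. Matsumoto, ALEA Lat. Am. J. Probab. Math. Stat. 14 (2017) 631, arXiv:1701.04493.

[5] S. Aubert and C. S. Lam, J. Math. Phys. 45 (2004) 3019, math-ph/0405036.

[6] T. Banica, B. Collins, and J.-M. Schlenker, J. Combin. Theory A 118 (2011) 778, arXiv:0910.1258.

[7] T. Gorin and G. V. López, J. Math. Phys. 49 (2008) 013503, arXiv:0710.3702.

[8] T. Banica, Lett. Math. Phys. 91 (2010) 105, arXiv:0906.4694. See Sec. 3.

[9] P. Seymour and C. Thomassen, J. Combin. Theory B 42 (1987) 36.

[10] N. Robertson, P. D. Seymour, and R. Thomas, Ann. Math. 150 (1999) 929; W. McCuaig, Electron. J. Combin. 11 (2004) R79.

[11] A. T. James, Proc. Roy. Soc. London A 229 (1955) 367; R. J. Muirhead, Ann. Math. Statist. 41 (1970) 991; E. Brézin and D. J. Gross, Phys. Lett. B 97 (1980) 120; K. E. Eriksson, N. Svartholm, and B. S. Skagerstam, J. Math. Phys. 22 (1981) 2276.

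[12] E. H. Lieb and M. Loss, Duke Math. J. 71 (1993) 337, cond-mat/9209031.

[13] I. Fischer and C. H. C. Little, Electron. J. Combin. 10 (2003) R45.
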